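# How Slowly Does the Generalization Error Deteriorate? The Exact Exponent for ReLU Random Features on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wu and E proved that the test error of a random feature model grows at most like $\sqrt t$ along gradient flow. Calculations with Gaussian features give growth like $t^{1/4}$, and only when the number of features equals the sample size. We determine the growth for ReLU features on the circle, with noiseless labels. At every fixed ratio of features to samples, the error follows a power law over polynomially many time scales. The exponent solves an explicit transcendental equation and equals $0.303\ldots$ at ratio one. The lower bound applies to every algorithm that fits the data as well as gradient flow does. For high powers of ReLU the growth exponent comes arbitrarily close to $1/2$, and the error, after becoming polynomially small, becomes polynomially large.

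## 1. Introduction

A random feature model with $m$ features and $n$ training samples can generalize much worse at the end of training than in the middle. Ma, Wu and E (2020) observed that this loss of accuracy takes a very long time, and called the effect *slow deterioration*. They proved that the $L^2$ test error increases by at most $C\sqrt t$ during time $t$. For $m=n$, with the top eigenfunction of the kernel as target and under spectral assumptions, they also bounded the squared error by $O(n^{-1/2})$ over a period of length of order $n^{1/4}$.

These are upper bounds, and they leave the actual speed open. The natural guess comes from the Marchenko–Pastur law. When $m=n$ its density behaves like $\lambda^{-1/2}$ near zero, which leads to an error growing like $t^{1/4}$. When $m/n\to\gamma\ne1$ it has a gap, which stops the growth.

We solve the problem for the ReLU model of Ma, Wu and E on the circle $\mathbb S^1$, and both parts of the guess fail. The error is smallest, of size $n^{-2+o(1)}$, around time $n^4$. After that,

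$$
\|\hat f_t-f^*\|=n^{-2+o(1)}\Big(\frac{t}{n^4}\Big)^{\frac12-\frac\alpha4},
\qquad\text{where}\qquad
\frac{\sin\pi\alpha}{\pi\alpha}=\frac{\gamma}{(1+\gamma)^2},\quad 0<\alpha<1,
$$

until it saturates at time $n^{4+2/\alpha}$ (Theorem 7). The exponent lies strictly between $1/4$ and $1/2$ for every $\gamma$.

The cause is local. The model is a spline with random knots. Along a stretch where knots and data points alternate, fitting the data multiplies the approximation error at each step by a ratio of two gaps. About $nz^{-\alpha}$ such stretches have total amplification $z$. Gradient flow fits them at time $n^4z^2$, and together they then contribute $n^{-4}z^{2-\alpha}$ to the squared error.

The same mechanism gives two further results. First, no other way of choosing the coefficients avoids the deterioration at the same training loss (Theorems 4 and 7). Second, for the activation $\mathrm{ReLU}^k$ with $k$ odd, the growth exponent exceeds $\frac12-\frac1{4k}$ (Theorem 5). Thus the square root cannot be replaced by a smaller power across this family of fixed models. For $k=5$ and $m=n$, the error in learning the constant function from exact labels falls to $n^{-6+o(1)}$ and then rises above $n^{0.14}$.

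## 2. Related work

Slow overfitting in linear regression was studied by Advani and Saxe (2017). Bodin and Macris (2021) computed the whole trajectory of the random feature model in the high-dimensional limit, under concentration and Gaussian equivalence assumptions. The closest result on the speed of deterioration is due to Yang, Miao and Bordelon (2026). For Gaussian features with power-law spectrum and target, their mean-field analysis gives a squared error growing like $\sqrt t$ at $m=n$, and the growth is cut off at any other fixed ratio. Cheng (2026) proved deterministic equivalents for gradient flow up to the time scale of the spectral bulk, for features satisfying a Hanson–Wright inequality. Our results concern actual ReLU features at polynomially later times, where rare configurations determine the error.

The description of univariate ReLU models as splines is well known (Williams et al., 2019; Heiss et al., 2019). So is the possible instability of spline interpolation and of splines built cell by cell (Loscalzo and Talbot, 1967; de Boor, 1975). Joshi, Vardi and Srebro (2024) used heavy-tailed ratios of neighboring gaps to show that minimum-norm ReLU interpolation of noisy labels can have infinite expected risk. Here the labels are exact, and long products of such ratios matter. The equation for $\alpha$ is of the type found by Kesten (1973) for random affine recursions, and our lower bound uses the classical exponential change of measure.

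Liu, Mao and Xu (2026) give upper bounds for least squares with linearized $\mathrm{ReLU}^k$ networks on spheres. Ghosh and Belkin (2022) prove a trade-off between training and test loss for all linear predictors. Their bound is driven by label noise, which is absent from Theorem 4.

## 3. The model and its exponent

Fix an odd integer $k\ge1$. For $\mathbf x=(\cos\theta,\sin\theta)\in\mathbb S^1$, let

$$
f_{\mathbf a}(\mathbf x)=\sum_{j=1}^m a_j\max(0,\mathbf b_j^T\mathbf x)^k,
\qquad
D=\prod_{j=1,3,\dots,k}(\partial_\theta^2+j^2).
$$

A function on $\mathbb S^1$ is *even* if it is invariant under $\mathbf x\mapsto-\mathbf x$.

**Assumption.**

1. $m/n\to\gamma\in(0,\infty)$.
2. The features $\mathbf b_j$ and the data $\mathbf x_i$ are independent. The $\mathbf b_j$ are uniform on $\mathbb S^1$. The $\mathbf x_i$ have a continuous, positive, even density $p$ with respect to the uniform distribution.
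3. The labels are $y_i=f^*(\mathbf x_i)$, where $f^*\in C^{k+1}$ is even and $Df^*$ does not vanish identically on any arc.

The model of Ma, Wu and E is the case $k=1$, $p\equiv1$. Their target, the top eigenfunction $f^*\equiv1$, satisfies the assumption, as does every nonzero even trigonometric polynomial.

Let $\Phi_{ij}=\max(0,\mathbf b_j^T\mathbf x_i)^k$. We use their normalization of gradient flow,

$$
\dot{\mathbf a}=-\frac1{mn}\Phi^T(\Phi\mathbf a-\mathbf y),\qquad \mathbf a(0)=0,\qquad \hat f_t=f_{\mathbf a(t)}. \tag{1}
$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under the data distribution, and $\|\cdot\|_n$ for its empirical version. The test error, training loss and excess training loss are

$$
R(\mathbf a)=\|f_{\mathbf a}-f^*\|,\qquad L(\mathbf a)=\|f_{\mathbf a}-f^*\|_n^2,\qquad E(\mathbf a)=L(\mathbf a)-\min L .
$$

The natural units of error and time are

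$$
\rho=n^{-k-1},\qquad t_0=n^{2k+2}=\rho^{-2}.
$$

To define the exponent, put $q=\max_\theta \gamma p(\theta)/(\gamma+p(\theta))^2\le 1/4$ and

$$
\chi(s)=q\int_0^1(U^{-k}-1)^s\,dU=q\,\frac{\Gamma(1+s)\Gamma(1/k-s)}{\Gamma(1/k)},\qquad 0\le s<1/k .
$$

This function is convex, starts at $q<1$, and tends to infinity. Hence **there is a unique $\alpha=\alpha_k\in(0,1/k)$ with $\chi(\alpha)=1$**. For $k=1$ the equation is $\sin(\pi\alpha)/(\pi\alpha)=q$. Since $U^{-k}-1\ge(U^{-1}-1)^k$, we have $\alpha_k\le\alpha_1/k$.

The function $\chi$ will enter through the gain $G(u,v)=(1+v/u)^k-1$. The substitution $U=u/(u+v)$ gives

$$
\int_0^\infty\!\!\int_0^\infty G^s\,\lambda_X\lambda_K e^{-(\lambda_X+\lambda_K)(u+v)}\,du\,dv=\frac{\lambda_X\lambda_K}{(\lambda_X+\lambda_K)^2}\int_0^1(U^{-k}-1)^s\,dU. \tag{2}
$$

The table lists rounded values for $p\equiv1$. The last two columns are the conclusions of Theorems 5 and 7.

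| $k$ | $\gamma$ | $\alpha$ | growth exponent | final error |
|---|---|---|---|---|
| 1 | $1$ | 0.788 | $0.303$ | $n^{-1.23}$ |
| 1 | $2$ or $1/2$ | 0.809 | $0.298$ | $n^{-1.26}$ |
| 1 | $10$ or $1/10$ | 0.923 | $0.269$ | $n^{-1.42}$ |
| 3 | $1$ | 0.252 | at least $0.436$ | at least $n^{-0.54}$ |
| 5 | $1$ | 0.151 | at least $0.462$ | at least $n^{0.14}$ |

**Notation.** "With high probability" means with probability tending to one. We write $X\lesssim Y$ if, for each $\epsilon>0$, with high probability $X\le n^\epsilon Y$ simultaneously for all values of the free variables, such as $\mathbf a$, $t$ and $z$. We write $X\simeq Y$ if this holds in both directions. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 4. Theoretical analysis

### 4.1 Reduction to splines

Write $\mathbf x_i=\eta_i(\cos\theta_i,\sin\theta_i)$ and $\mathbf b_j=\eta_j'(-\sin\xi_j,\cos\xi_j)$, with angles in $[0,\pi)$. The signs $\eta_i,\eta'_j$ are independent, uniform, and independent of the angles. We regard the *data points* $\theta_i$ and the *knots* $\xi_j$ as points of $\mathbb T=\mathbb R/\pi\mathbb Z$. A *cell* is an arc between consecutive knots, and it is *empty* if it contains no data point.

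The even and odd parts of $f_{\mathbf a}$ are

$$
g_{\mathbf a}=\tfrac12\sum_j a_j|\sin(\theta-\xi_j)|^k,\qquad
\ell_{\mathbf a}=\tfrac12\sum_j a_j\eta_j'\sin^k(\theta-\xi_j).
$$

Since $p$ is even, $R(\mathbf a)^2=\|g_{\mathbf a}-f^*\|^2+\|\ell_{\mathbf a}\|^2$.

The odd part lies in $\mathcal P=\ker D$, the $(k+1)$-dimensional space of homogeneous polynomials of degree $k$ in $\cos\theta,\sin\theta$. On $\mathbb T$ the operator $D$ is invertible, and $Dg_{\mathbf a}=k!\sum_j a_j\delta_{\xi_j}$. Therefore $\mathcal S=\{g_{\mathbf a}\}$ is exactly the space of $C^{k-1}$ functions on $\mathbb T$ that agree with an element of $\mathcal P$ on each cell. The jump of $g_{\mathbf a}^{(k)}$ at $\xi_j$ is $k!\,a_j$.

Near any angle $\theta_0$ we use the chart

$$
w=n\tan(\theta-\theta_0),\qquad \tilde f(w)=\frac{f(\theta)}{\cos^k(\theta-\theta_0)},\qquad
\tilde f^{(k+1)}=\rho\cos^{k+2}(\theta-\theta_0)\,Df. \tag{3}
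$$

It turns $\mathcal P$ into the polynomials of degree at most $k$, and $\mathcal S$ into ordinary splines. The last identity holds because both sides are differential operators of order $k+1$ with the same kernel and leading coefficient.

Let $I$ be an arc of length $c/n$ inside a cell. Taylor's formula for $\tilde f^*$ and the equivalence of norms on polynomials give, for $g\in\mathcal S$,

$$
\sup_I|(g-f^*)^{(r)}|\le Cn^r\big(\sqrt n\,\|g-f^*\|_{L^2(I)}+\rho\big),\qquad 0\le r\le k. \tag{4}
$$

We sometimes replace the two samples by independent Poisson processes with mean sizes $n$ and $m$. These have exactly $n$ and $m$ points with probability at least $c/n$. So an event of probability $o(1/n)$ in the Poisson model has probability $o(1)$ in ours.

The next lemma collects the approximation facts we need. It is proved in the appendix. Let $H=\pi/\lceil n/\log^2n\rceil$.

**Lemma 1.** *With high probability the following hold.*

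*(a) There is $\mathbf a^0$ with $\sup|g_{\mathbf a^0}-f^*|\lesssim\rho$ and $m|\mathbf a^0|^2\lesssim1$.*

*(b) For every $\mathbf a$ and $\ell\in\mathcal P$ there is $\mathbf a'$ such that $f_{\mathbf a'}=g_{\mathbf a}+\ell$ at all $\mathbf x_i$ and $|\mathbf a'|\lesssim|\mathbf a|+n^{-1/2}\|\ell\|$. The difference $\mathbf a'-\mathbf a$ is supported on knots at distance at least $1/n$ from all other knots.*

*(c) $\|\ell\|\lesssim\|g+\ell\|_n$ for all $g\in\mathcal S$ and $\ell\in\mathcal P$.*

*(d) $\rho^2\lesssim R(\mathbf a)^2\lesssim L(\mathbf a)+\rho^2(1+m|\mathbf a|^2)$ for all $\mathbf a$.*

*(e) Every arc of length $H/4$ contains an empty cell. Every arc of length $H$ contains at most $C\log^2n$ knots and data points.*

We also use a standard inequality for convex gradient flows.

**Lemma 2.** *For all $\mathbf c\in\mathbb R^m$ and $t\ge0$,*
$$m|\mathbf a(t)-\mathbf c|^2+tE(\mathbf a(t))\le m|\mathbf c|^2+tE(\mathbf c).$$

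*Proof.* By (1) and convexity, $\frac{d}{dt}m|\mathbf a-\mathbf c|^2=-\nabla L(\mathbf a)^T(\mathbf a-\mathbf c)\le E(\mathbf c)-E(\mathbf a)$. Integrate, and use that $E(\mathbf a(t))$ is nonincreasing. ∎

Lemma 1(a,b) provides $\mathbf c$ with $m|\mathbf c|^2\lesssim1$ and $L(\mathbf c)\lesssim\rho^2$. Hence

$$
\min L\lesssim\rho^2,\qquad E(\mathbf a(\tau t_0))\lesssim\rho^2(1+\tau^{-1}),\qquad m|\mathbf a(\tau t_0)|^2\lesssim1+\tau. \tag{5}
$$

Applying Lemma 1(c) to $f_{\mathbf a}-g_{\mathbf a^0}$ gives

$$
\|\ell_{\mathbf a}\|\lesssim\rho+\sqrt{E(\mathbf a)}. \tag{6}
$$

### 4.2 Lower bounds from alternating chains

The following lemma finds a direction in which the model can fit the labels, but only at the price of a large test error.

**Lemma 3.** *Fix $s\in(\alpha,1/k)$, $\nu\in(0,1/s)$ and $\epsilon>0$. Let $z=n^\nu$ and $N=\lceil nz^{-s}\rceil$. With high probability there are vectors $\mathbf c$ and $\boldsymbol\omega=\Phi\mathbf c$ with*
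$$|\boldsymbol\omega|\le C\sqrt N,\qquad |\mathbf c|\lesssim n^kz\sqrt N,$$
*such that $\mathbf c$ is supported on knots at distance at least $c/n$ from all other knots, and for every $\mathbf a$,*

$$
\boldsymbol\omega^T(\Phi\mathbf a-\mathbf y)\ \ge\ \tfrac12N\rho-\frac{C\sqrt{Nn}}{z}R(\mathbf a)-n^\epsilon\sqrt{NE(\mathbf a)} . \tag{7}
$$

*Proof.* **Step 1: a tilted law.** Take $\theta_0\in(0,\pi)$ with $Df^*(\theta_0)\neq0$, and a short closed arc $I_0$ around it on which $Df^*$ has no zero. We work in the coordinate $w$ of (3). In the Poisson model the data and the knots have intensities $p(\theta)\cos^2(\theta-\theta_0)/\pi$ and $(m/n)\cos^2(\theta-\theta_0)/\pi$. Let the constants $\lambda_X,\lambda_K$ bound these from below on $I_0$, and let $\Lambda$ bound their sum from above, for all large $n$. Define

$$
\chi_0(s')=\int_{[1/M,M]^2}G(u,v)^{s'}\lambda_X\lambda_Ke^{-\Lambda(u+v)}\,du\,dv .
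$$

The admissible $\theta_0$ are dense and $\chi(s)>1$. By (2), we can fix $\theta_0$, $I_0$, the three constants and $M$ so that $\chi_0(s)>1$. Since $\chi_0$ is convex and $\chi_0(0)<1$, there is $s_0\in(0,s)$ with $\chi_0(s_0)=1$ and $\chi_0'(s_0)>0$.

Under a law $\mathbb Q$, let the pairs $(u_j,v_j)$ be independent, each with density equal to the integrand at $s_0$. Put $\Pi_j=\prod_{i\le j}G(u_i,v_i)$. We have $\mathbb E_{\mathbb Q}\log G=\chi_0'(s_0)>0$, so the strong law of large numbers gives constants $\kappa,\mu>0$ with

$$
\mathbb Q\big(\Pi_j\ge\kappa e^{\mu j}\text{ for all }j\ge0\big)\ge\tfrac12. \tag{8}
$$

**Step 2: transfer matrices.** The *jet* of a function $e$ at a point is the vector $(e^{(r)}/r!)_{r=0}^{k-1}$. The polynomial of degree at most $k$ with jet $S$ at $0$ and value $y$ at $u$ is

$$
y(w/u)^k-\sum_{r<k}S^{r}\,(u^{r-k}w^k-w^r), \tag{9}
$$

where $S^r$ is the entry of $S$ with index $r$. Its jet at $u+v$ has the form $-AS+y\mathbf d$, with

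$$
A_{ir}=(u+v)^{r-i}\Big[\tbinom ki(1+v/u)^{k-r}-\tbinom ri\Big],\qquad 0\le i,r<k .
$$

For $u,v\in[1/M,M]$, all entries of $A$ lie in $[c,C]$ and $|\mathbf d|\le C$. Moreover $A_{00}=G(u,v)$.

Let $A_j,\mathbf d_j$ correspond to $(u_j,v_j)$. Let $Z_j$ be the first entry of $A_j\cdots A_1\mathbf 1$, where $\mathbf 1$ is the vector of ones, and let $Z_0=1$. By positivity, $Z_j\ge\Pi_j$, every entry of $A_j\cdots A_1\mathbf 1$ lies in $[cZ_j,CZ_j]$, and $Z_j\le CZ_{j-1}$. Applying $A_j\cdots A_{i+1}$ to the entrywise inequality $cZ_i\mathbf 1\le A_i\cdots A_1\mathbf 1$ gives

$$
\|A_j\cdots A_{i+1}\|_{\rm op}\le CZ_j/Z_i\le CZ_j/\Pi_i,\qquad 0\le i\le j. \tag{10}
$$

**Step 3: there are many chains.** Write $\mathsf K$ for a knot and $\mathsf X$ for a data point. A *chain* is a string of consecutive points in $I_0$ of the form

$$
\mathsf K^{k+2}\ \ \mathsf X^{k+1}\ \ \mathsf K\,(\mathsf X\,\mathsf K)^J\ \ \mathsf K^{k+1}
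$$

that satisfies the conditions below. We call the first $k+1$ data points the *anchor*. The knots in the part $\mathsf K(\mathsf{XK})^J$ are $\zeta_0,\dots,\zeta_J$, and its data points are $w_1,\dots,w_J$. Put $u_j=w_j-\zeta_{j-1}$ and $v_j=\zeta_j-w_j$.

- The gaps $u_j,v_j$ lie in $[1/M,M]$.
- The gap from the anchor to $\zeta_0$ lies in $[\Delta,\Delta+1]$, where the constant $\Delta\ge1$ is chosen in Step 4. All remaining gaps lie in $[1,2]$.
- $J$ is the first index with $Z_J\ge z$, and $\Pi_j\ge\kappa e^{\mu j}$ for all $j\le J$.

In a chain, $\Pi_j\le Z_j\le Cz$ for all $j\le J$. Hence $J\le C\log n$.

The image of $I_0$ contains at least $cn/\log n$ disjoint windows of length $C\log n$, each long enough to hold any chain. In the Poisson model, the joint density of the first points of a window is the product of their intensities, times the exponential of minus the total intensity up to the last of them. The two ends of a chain contribute a constant factor. So a window begins with a chain with probability at least

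$$
c\,\mathbb E_{\mathbb Q}\big[\Pi_J^{-s_0};\ \Pi_j\ge\kappa e^{\mu j}\text{ for }j\le J\big]\ge cz^{-s_0},
$$

by (8) and $\Pi_J\le Cz$. The windows are independent, $nz^{-s_0}/\log n$ is much larger than $N$, and $N\ge n^{1-\nu s}$. By Chernoff's bound there are $N$ disjoint chains, except with probability $o(1/n)$. They therefore exist with high probability in the original model. We select them using only the angles.

**Step 4: a chain amplifies the approximation error.** Fix a chain and $g\in\mathcal S$. By (3), we can choose the sign in $e=\pm(\tilde g-\tilde f^*)/\rho$, independently of $g$, so that $c\le e^{(k+1)}\le C$ away from the knots. Let $S_j$ be the jet of $e$ at $\zeta_j$.

On the cell containing the anchor, write $e=Q+e_0$, where the polynomial $Q$ of degree at most $k$ interpolates $e$ at the anchor. By Rolle's theorem, $e_0^{(r)}$ has $k+1-r$ zeros in the interval spanned by the anchor. The interpolation remainder formula then gives

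$$
e_0^{(r)}(\zeta_0)\ge c\,\Delta^{k+1-r}/(k+1-r)!\,.
$$

Thus $S_0$ is the sum of a vector $\boldsymbol\sigma_0\ge c\Delta\mathbf 1$ and a linear function of the anchor values of $e$. The coefficients of this linear function are bounded in terms of $\Delta$.

On each later cell, apply (9) to the Taylor polynomial of $e$ of degree $k$ at the left endpoint. This gives

$$
S_j=-A_jS_{j-1}+e(w_j)\mathbf d_j+\boldsymbol\sigma_j,\qquad|\boldsymbol\sigma_j|\le C. \tag{11}
$$

Unroll (11) and take the first entry of $(-1)^JS_J$. By (10), the vectors $\boldsymbol\sigma_0,\dots,\boldsymbol\sigma_J$ together contribute at least

$$
\Big(c\Delta-C\sum_{j\ge1}e^{-\mu j}\Big)Z_J .
$$

The constants here do not depend on $\Delta$. We fix $\Delta$ so that this quantity is at least $Z_J$.

The remaining terms form a linear combination of the values of $e$ at the data points of the chain. By (10), the absolute values of its coefficients sum to at most $CZ_J$. Divide by $Z_J\ge z$ and return to the angular variable. We obtain weights $\omega_i$ on the data points of the chain, depending only on the angles, with $\sum|\omega_i|\le C$ and

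$$
\sum_i\omega_i(g-f^*)(\theta_i)\ge\rho-\frac Cz\,|(g-f^*)(\zeta_J)|\qquad\text{for all }g\in\mathcal S. \tag{12}
$$

Let $\boldsymbol\omega\in\mathbb R^n$ collect the weights of the $N$ chains, with zeros elsewhere. Then $|\boldsymbol\omega|\le C\sqrt N$. Sum (12), and apply (4) with $r=0$ and the Cauchy–Schwarz inequality:

$$
\sum_i\omega_i(g_{\mathbf a}-f^*)(\theta_i)\ge N\rho-\frac Cz\big(\sqrt{Nn}\,R(\mathbf a)+N\rho\big).
$$

For the odd part, $\sum_i\omega_i\ell(\mathbf x_i)=\sum_i\omega_i\eta_i\ell(\theta_i)$, and the signs $\eta_i$ are independent of the angles. Chebyshev's inequality on a basis of $\mathcal P$, together with (6), gives

$$
\Big|\sum_i\omega_i\ell_{\mathbf a}(\mathbf x_i)\Big|\lesssim\sqrt N\,\|\ell_{\mathbf a}\|\lesssim\sqrt N\big(\rho+\sqrt{E(\mathbf a)}\big).
$$

Both $z$ and $N$ grow like positive powers of $n$, so (7) follows.

**Step 5: the model can fit $\boldsymbol\omega$.** On each chain, interpolate the values $\omega_i$, first on the anchor and then cell by cell using (9). By (10), all jets are $O(z)$. Hence so are the jumps of the $k$-th derivative in $w$.

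For $k+1$ knots $\zeta$ with gaps in $[1,2]$, the functions $(w-\zeta)^k$ form a uniformly conditioned basis of the polynomials of degree at most $k$. So the spline can be brought to zero at each end of the chain with jumps $O(z)$, using the $k+1$ knots closest to the data. The outermost knot at each end is not used.

The result is an element of $\mathcal S$ supported in the chain. It has $O(\log n)$ nonzero coefficients, each of size $O(n^kz)$, at knots that are $c/n$-separated from all others. Sum over the chains and apply Lemma 1(b) with $\ell=0$ to obtain $\mathbf c$. ∎

The first consequence holds for any method of choosing the coefficients.

**Theorem 4.** *For all $\mathbf a\in\mathbb R^m$ and $1\le z\le n^{1/\alpha}$,*
$$R(\mathbf a)+z\sqrt{E(\mathbf a)}\ \gtrsim\ \rho\,z^{1-\alpha/2}.$$

*Proof.* First let $z$ be as in Lemma 3, with $\epsilon=1/2$. The projection of $\Phi\mathbf a-\mathbf y$ onto the range of $\Phi$ has norm $\sqrt{nE(\mathbf a)}$, and $\boldsymbol\omega$ lies in that range. The left side of (7) is therefore at most $C\sqrt{NnE(\mathbf a)}$. This gives

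$$
R(\mathbf a)/z+\sqrt{E(\mathbf a)}\ge c\rho\sqrt{N/n}\ge c\rho z^{-s/2}.
$$

Given $\delta>0$, take $s$ close to $\alpha$ and use finitely many values of $\nu$, so that every $z\in[1,n^{1/\alpha}]$ is within a factor $n^\delta$ of some $n^\nu$. The claimed inequality then holds up to a factor $n^{C\delta}$, and $\delta$ is arbitrary. ∎

The second consequence is that gradient flow fits a chain of amplification $z$ by time about $z^2t_0$.

**Theorem 5.** *We have $R(\mathbf a(t_0))\simeq\min_{\mathbf a}R(\mathbf a)\simeq\rho$. For all $\tau\ge1$,*

$$
\rho\,\min(\tau,n^{2/\alpha})^{\frac12-\frac\alpha4}\ \lesssim\ \max_{\tau t_0\le t\le2\tau t_0}\|\hat f_t-f^*\|\ \lesssim\ \rho\,\tau^{\frac12}.
$$

*Every minimizer $\mathbf a$ of the training loss, including $\mathbf a(\infty)$, satisfies $R(\mathbf a)\gtrsim n^{1/\alpha-k-3/2}$.*

*Proof.* The first statement and the upper bound follow from (5) and Lemma 1(d). The last statement is Theorem 4 with $z=n^{1/\alpha}$.

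For the lower bound, let $T=\tau t_0$ and let $\bar R$ be the maximum in the statement. Take $z,N,\boldsymbol\omega,\mathbf c$ from Lemma 3 with $\epsilon$ small. By (5), the last term of (7) is at most $N\rho/4$ for all $t\ge t_0$. By (1),

$$
\boldsymbol\omega^T(\Phi\mathbf a(t)-\mathbf y)=-mn\,\mathbf c^T\dot{\mathbf a}(t).
$$

Integrating (7) over $[T,2T]$ therefore gives

$$
T\Big(\tfrac14N\rho-\frac{C\sqrt{Nn}}z\bar R\Big)\le2mn\max_{T\le t\le2T}|\mathbf c^T\mathbf a(t)|.
$$

Apply (4) with $r=k$ on both sides of each knot in the support of $\mathbf c$. It shows that the restriction of $\mathbf a(t)$ to this support has norm at most $Cn^{k+1/2}(\bar R+\rho)$, which is $\lesssim n^{k+1/2}\bar R$ by Lemma 1(d). The right side above is thus $\lesssim t_0z\sqrt{Nn}\,\bar R$. Dividing by $T\sqrt{Nn}$,

$$
\rho z^{-s/2}\lesssim\bar R\,\Big(\frac1z+\frac z\tau\Big).
$$

As in Theorem 4, this extends to all $z\in[1,n^{1/\alpha}]$ with $\alpha$ in place of $s$. Take $z=\min(\sqrt\tau,n^{1/\alpha})$. ∎

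**Remark.** Recall that $\alpha_k\le\alpha_1/k$ and $\alpha_1<1$. For any $\beta<1/2$ and any $\gamma$, the bound $R(\mathbf a(t))\lesssim R(\mathbf a(t_0))(t/t_0)^\beta$ for $t\ge t_0$ therefore fails once $k$ is large. Also, for any $\gamma$, the final error tends to infinity once $k(1/\alpha_1-1)>3/2$. When $q=1/4$ this already happens at $k=5$, because then $\chi(2/13)=1.07\ldots>1$.

### 4.3 The exact exponent for ReLU

From now on $k=1$, so $\rho=n^{-2}$ and $t_0=n^4$. We show that no other configuration contributes more than the chains do.

A *block* $B$ is a maximal string of nonempty cells. Let $B^+$ be $B$ together with its two adjoining empty cells. By Lemma 1(e), $B^+$ has length at most $H$ and contains $O(\log^2n)$ points.

A spline is now determined by its values at the knots, and these are arbitrary. Let $\mathcal S_B$ consist of the splines that vanish at all knots other than the endpoints of the cells of $B$. Such a spline vanishes at all data points outside $B$. Different blocks have no knot in common, so least squares over $\mathcal S$ splits into separate problems over the spaces $\mathcal S_B$.

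**Lemma 6.** *There are numbers $Y_B\ge1$ with $\sum_BY_B^\alpha\lesssim n$ and the following property. For every $g\in\mathcal S$ and every block $B$, some $g_{\mathbf c}\in\mathcal S_B$ agrees with $g$ at the data points of $B$ and satisfies*
$$|\mathbf c|\lesssim nY_B\max_{\theta_i\in B}|g(\theta_i)|.$$

*Proof.* A *run of order* $j\ge0$ is a string of $2j+2$ consecutive points, read in either direction, whose $2j$ interior points form the word $(\mathsf{XK})^j$. Denote its successive gaps, multiplied by $n$, by $u_1,v_1,\dots,u_j,v_j,u_{j+1}$. Its *weight* is

$$
\frac{v_1\cdots v_j}{u_1\cdots u_ju_{j+1}}.
$$

Let $Y_B$ be one plus the sum of the weights of all runs in $B^+$.

*The bound on $\mathbf c$.* Use the chart (3) centered in $B$, in which splines are piecewise linear. The chart changes values and scaled gaps by factors $1+O(H^2)$, and hence changes weights by factors $1+o(1)$. Let $\delta$ be the maximum of $|\tilde g|$ over the data points of $B$.

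If some cell of $B$ contains at least two data points, let $g_{\mathbf c}$ have the same values as $g$ at the knots of $B$. Call each such cell a starting cell. Its slope is at most $2\delta/u$ in absolute value, where $u$ is the gap between any two consecutive data points in it.

Otherwise every cell of $B$ contains exactly one data point. Set $g_{\mathbf c}=0$ at the left end of $B$ and interpolate cell by cell. The first cell is then the starting cell, and it obeys the same bound with $u$ its first gap.

Now consider three consecutive points $\mathsf{XKX}$ with gaps $v,u'$. Let $d,d'$ be the slopes on the two sides of the knot. Then $|dv+d'u'|\le2\delta$, so

$$
|d'|\le\frac{2\delta+|d|v}{u'} .
$$

The same inequality holds when the third point is the far end of an adjoining empty cell, where $g_{\mathbf c}=0$.

Every cell on which $g_{\mathbf c}$ is nonzero can be reached from a starting cell through cells with exactly one data point. Iterating the inequality bounds its slope by $2\delta$ times a sum of weights of distinct runs, and so by $C\delta Y_B$. Thus $\mathbf c$ has $O(\log^2n)$ nonzero entries, each of size at most $Cn\delta Y_B$.

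*The moment bound.* Fix $s\in(0,\alpha)$. For $j\le C\log^2n$, let $W_j$ be the sum of the $s$-th powers of the weights of all runs of order $j$ and length at most $H$.

The labels of the points in a run can be chosen in at most $(n+m)^2(nm)^j$ ways. Given their positions, the remaining points must avoid the arc $I$ that they span. Since $jH\to0$, this has probability at most $2\exp\big(-\int_I(np+m)\,d\theta/\pi\big)$. By uniform continuity, $p$ is constant on $I$ up to a factor $1+o(1)$.

Integrate over the first point and the scaled gaps. By (2), each pair $(u_i,v_i)$ contributes at most $(1+o(1))\chi(s)$. The last gap contributes a constant, because $s<1$. Therefore

$$
\mathbb EW_j\le Cn\big[(1+o(1))\chi(s)\big]^j,
$$

with $o(1)$ uniform in $j$. Since $\chi(s)<1$, we get $\sum_j\mathbb EW_j\le Cn$.

A run lies in at most two of the sets $B^+$, and $x\mapsto x^s$ is subadditive. Markov's inequality gives $\sum_BY_B^s\le m+2\sum_jW_j\lesssim n$. Finally, $\sum_BY_B^\alpha\le(\sum_BY_B^s)^{\alpha/s}$, and $s$ can be taken arbitrarily close to $\alpha$. ∎

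**Theorem 7.** *Let $k=1$ and $t_1=n^{4+2/\alpha}$. Uniformly over $n^4\le t\le\infty$,*

$$
\|\hat f_t-f^*\|\ \simeq\ n^{-2}\Big(\frac{\min(t,t_1)}{n^4}\Big)^{\frac12-\frac\alpha4}.
$$

*Moreover, every $\mathbf a$ with $L(\mathbf a)\le L(\mathbf a(t))$ satisfies $R(\mathbf a)\gtrsim\|\hat f_t-f^*\|$.*

*Proof.* We compare the flow with a vector that fits only the well-conditioned blocks.

Let $\mathbf a^*$ minimize $L$, and put $\ell^*=\ell_{\mathbf a^*}$. By (6), $\sup|\ell^*|\lesssim\rho$. By Lemma 1(b), the pair $(g_{\mathbf a^*},\ell^*)$ minimizes the training loss over all of $\mathcal S\times\mathcal P$. So $g=g_{\mathbf a^*}-g_{\mathbf a^0}$ is a least squares fit in $\mathcal S$ to the numbers

$$
y_i-g_{\mathbf a^0}(\mathbf x_i)-\ell^*(\mathbf x_i),
$$

which are $\lesssim\rho$ in absolute value. On each block, the values of $g$ are an orthogonal projection of $O(\log^2n)$ of these numbers. Hence $\max_i|g(\theta_i)|\lesssim\rho$.

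Lemma 6, applied to $g$, gives vectors $\mathbf c_B$ with $|\mathbf c_B|\lesssim Y_B/n$. Each knot belongs to the supports of at most three of them. For $1\le z\le\infty$, apply Lemma 1(b) to $\mathbf a^0+\sum_{Y_B\le z}\mathbf c_B$ and $\ell^*$, and call the result $\mathbf c^z$. Since $\max_BY_B\lesssim n^{1/\alpha}$,

$$
m|\mathbf c^z|^2\lesssim1+\frac1n\sum_{Y_B\le z}Y_B^2\lesssim\min(z,n^{1/\alpha})^{2-\alpha}.
$$

The vectors $\Phi\mathbf c^z$ and $\Phi\mathbf a^*$ differ only on blocks with $Y_B>z$, and there each entry differs by $\lesssim\rho$. Thus $E(\mathbf c^\infty)=0$ and

$$
E(\mathbf c^z)=\frac1n|\Phi\mathbf c^z-\Phi\mathbf a^*|^2\lesssim\frac{\rho^2}n\,\#\{B:Y_B>z\}\lesssim\rho^2z^{-\alpha}.
$$

Let $t=\tau t_0$ and $\bar\tau=\min(\tau,n^{2/\alpha})$. Use Lemma 2 with $\mathbf c^{\sqrt\tau}$ if $\tau\le n^{2/\alpha}$, and with $\mathbf c^\infty$ otherwise. We obtain

$$
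m|\mathbf a(t)|^2\lesssim\bar\tau^{1-\alpha/2},\qquad E(\mathbf a(t))\lesssim\rho^2\bar\tau^{-\alpha/2}. \tag{13}
$$

These bounds pass to the limit $t=\infty$. Lemma 1(d) now gives $R(\mathbf a(t))\lesssim\rho\bar\tau^{1/2-\alpha/4}$.

For the lower bound, suppose $L(\mathbf a)\le L(\mathbf a(t))$. Fix $\epsilon>0$ and let $z=n^{-\epsilon}\sqrt{\bar\tau}$. If $z\ge1$, then (13) gives

$$
z\sqrt{E(\mathbf a)}\lesssim n^{-\epsilon\alpha/2}\rho z^{1-\alpha/2},
$$

so Theorem 4 forces $R(\mathbf a)\gtrsim\rho z^{1-\alpha/2}$. If $z<1$, the same bound follows from $R(\mathbf a)\gtrsim\rho$. Since $\epsilon$ is arbitrary, $R(\mathbf a)\gtrsim\rho\bar\tau^{1/2-\alpha/4}$. This applies in particular to $\mathbf a=\mathbf a(t)$. ∎

The saturation time identifies the bottom of the spectrum.

**Corollary 8.** *For $k=1$, the smallest positive eigenvalue $\lambda_{\min}$ of the Gram matrix $\Phi\Phi^T/(mn)$ satisfies $\lambda_{\min}\simeq n^{-4-2/\alpha}$.*

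*Proof.* Let $\mathbf v=\Phi\mathbf a$. By Lemma 1(c), $\|\ell_{\mathbf a}\|\lesssim|\mathbf v|/\sqrt n$, so the vector $(g_{\mathbf a}(\theta_i))_i$ has norm $\lesssim|\mathbf v|$. Lemmas 6 and 1(b) give a preimage of $\mathbf v$ of norm $\lesssim n^{1+1/\alpha}|\mathbf v|$. Hence $\lambda_{\min}\gtrsim1/t_1$.

Conversely, $|\mathbf a(t)-\mathbf a(\infty)|\le e^{-\lambda_{\min}t}|\mathbf a(\infty)|$, and $|\mathbf a(\infty)|$ is polynomially bounded by (13). At $t=n^4+\lambda_{\min}^{-1}\log^2n$ we therefore have $R(\mathbf a(t))\simeq R(\mathbf a(\infty))$. Theorem 7 forces $t\gtrsim t_1$, and so $\lambda_{\min}\lesssim1/t_1$. ∎

**Remark.** Ma, Wu and E proposed the Marchenko–Pastur form $c_{n,d}(1-\sqrt\gamma)^2$ for the smallest eigenvalue when $\gamma$ is slightly below one, and tested it on $\mathbb S^9$. Corollary 8 shows that this form does not extend to the circle, where the power of $n$ itself varies with $\gamma$.

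## 5. Discussions

For ReLU features on the circle, the exponent in the square root bound can be lowered to $\frac12-\frac\alpha4$ and no further. Over all odd powers of ReLU it cannot be lowered at all.

One question is what remains of the resonance at $m=n$. For $k=1$ and uniform data, it survives as the maximum of the exponent over $\gamma$. The definition of $q$ shows that the relevant ratio is the local one, $\gamma/p(\theta)$. For nonuniform data the exponent takes its largest value, $0.303\ldots$, on the whole interval $\min p\le\gamma\le\max p$.

A second question is how precise the results can be made. Our estimates lose factors $n^{o(1)}$. For $k\ge3$ we have only a lower bound on the exponent, proved for the maximum error over $[t,2t]$, and other configurations may give faster growth.

A third question concerns higher dimensions. The proofs use the ordering of points on the circle. We do not know whether the Gaussian exponent $1/4$ is correct on any fixed sphere of dimension two or more.

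## Appendix A. Splines with random knots

We prove Lemma 1. Divide $[0,\pi)$ into *boxes* of length $H$.

### A.1 Finite patterns

A *pattern* is a fixed finite word of knots and data points with prescribed signs. It *occurs* where such points appear consecutively, with all gaps in $[1/n,2/n]$.

In the Poisson model, an interval of length $cH$ contains at least $c'\log^2n$ disjoint windows of length $C/n$. Each contains a given pattern with probability bounded below, independently of the others. So the interval misses the pattern with probability at most $e^{-c''\log^2n}$. Take a union bound over a grid of $O(n)$ intervals and return to the original model. With high probability, the pattern occurs in every subinterval of $[0,\pi)$ of length $cH$, for any fixed $c>0$.

The pattern $\mathsf{KK}$ gives the first part of **(e)**. The second part is Chernoff's bound. It also follows that each box contains $k+1$ knots that are $cH$-separated, and $k+1$ data points of each sign that are $cH$-separated.

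We use one more fact, which follows from (3) and polynomial interpolation. On a short arc of length $h$, the Lagrange basis of $\mathcal P$ at $k+1$ points that are $ch$-separated is bounded by $C$.

### A.2 Proof of (a)–(d)

**(a)** Inverting $D$ gives

$$
f^*(\theta)=\frac1{2\,k!}\int_0^\pi|\sin(\theta-\xi)|^kDf^*(\xi)\,d\xi .
$$

In each box $I$ choose $k+1$ separated knots, with Lagrange basis $P_j\in\mathcal P$, and set $a_j^0=\frac1{k!}\int_IP_jDf^*$. Set all other coefficients to zero. There are $O(1/H)$ nonzero coefficients, each $O(H)$, so $m|\mathbf a^0|^2\le CmH\lesssim1$.

If $\theta\notin I$, then $\xi\mapsto|\sin(\theta-\xi)|^k$ agrees on $I$ with an element of $\mathcal P$, so the quadrature on $I$ is exact. The box containing $\theta$ contributes an error $O(H^{k+1})\lesssim\rho$.

**(b)** In each box $I$ take an occurrence of $k+4$ knots with signs $+,-,+,\dots,+$. Let $\zeta_0<\dots<\zeta_{k+1}$ be the inner ones, so that $\zeta_0$ has the negative sign. Lagrange interpolation in the knot variable gives

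$$
\sin^k(\theta-\zeta_0)=\sum_{j=1}^{k+1}d_j\sin^k(\theta-\zeta_j),\qquad|d_j|\le C .
$$

Let $\mathbf d_I\in\mathbb R^m$ have entries $-1,d_1,\dots,d_{k+1}$ at these knots and zeros elsewhere. Then $g_{\mathbf d_I}$ vanishes outside $[\zeta_0,\zeta_{k+1}]$, and hence at every data point. Its odd part is $\ell_I=\sin^k(\theta-\zeta_0)$.

Consider the operator $T\ell=H\sum_I\langle\ell,\ell_I\rangle\ell_I$ on $\mathcal P$. It is a Riemann sum for a fixed positive definite operator, because the translates of $\sin^k$ span $\mathcal P$. So $T^{-1}$ is bounded. Every $\ell'\in\mathcal P$ therefore equals $\sum_I\kappa_I\ell_I$, where

$$
\kappa_I=H\langle T^{-1}\ell',\ell_I\rangle,\qquad\sum_I\kappa_I^2\le CH\|\ell'\|^2 .
$$

Take $\ell'=\ell-\ell_{\mathbf a}$ and $\mathbf a'=\mathbf a+\sum_I\kappa_I\mathbf d_I$. The vectors $\mathbf d_I$ have disjoint supports and $\|\ell_{\mathbf a}\|\le\sqrt m\,|\mathbf a|$, which gives the claim.

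**(c)** In each box $I$ take an occurrence of $k+1$ data points of sign $+$, followed by one of sign $-$ at an angle $\theta_I$. No knot lies between them, so $g+\ell$ agrees there with an element of $\mathcal P$. Its values at the first $k+1$ points thus bound $|g(\theta_I)+\ell(\theta_I)|$ up to a constant factor. Its value at the last data point, which has sign $-$, is $g(\theta_I)-\ell(\theta_I)$. Hence

$$
\ell(\theta_I)^2\le C\sum_{\theta_i\in I}(g+\ell)(\mathbf x_i)^2 .
$$

Since $\mathcal P$ is finite-dimensional, $\|\ell\|^2\le CH\sum_I\ell(\theta_I)^2\le CHn\|g+\ell\|_n^2$.

**(d)** Each box $I$ lifts to two antipodal arcs of $\mathbb S^1$. On either arc, $f_{\mathbf a}-f^*$ differs from an element of $\mathcal P$ by at most $CH^k\big(H+\sum_{\xi_j\in I}|a_j|\big)$. Interpolate at $k+1$ separated data points on that arc, and use (e) to count the knots. On both arcs we get

$$
\sup|f_{\mathbf a}-f^*|^2\lesssim\sum_{\theta_i\in I}(f_{\mathbf a}-f^*)(\mathbf x_i)^2+H^{2k+2}+H^{2k}\sum_{\xi_j\in I}a_j^2 .
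$$

Multiplying by $H$ and summing over the boxes gives the upper bound.

For the lower bound, fix a short arc on which $|Df^*|\ge c$. It contains at least $c/H$ boxes, and each of them contains a knot-free interval $I'$ of length $1/n$. In the chart (3), take finite differences of order $k+1$ inside $I'$, with a small fixed step. They annihilate $\tilde g_{\mathbf a}$, and on $\tilde f^*$ they have absolute value at least $c\rho$. Squaring and integrating over the base point gives $\|g_{\mathbf a}-f^*\|_{L^2(I')}^2\ge c\rho^2/n$. Summing over the boxes, $R(\mathbf a)^2\ge c\rho^2/(nH)\gtrsim\rho^2$. ∎
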